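\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\cone}{cone}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Comment}[Theorem]{Comment}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\triangle$\par\medskip}

\begin{document}

\begin{center}
{\bf\large VARIATIONAL PRINCIPLES WITH DOMINATION STRUCTURES:\\[0.5ex]
A SHORT PROOF VIA THE HARMONIC SERIES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We give a short proof of the two Ekeland-type variational principles of Bao, Mordukhovich, Soubeyran and Tammer for efficient and nondominated solutions in quasimetric spaces. A sequence is built two moves at a time, and in round $n$ the second move has length at least $1/n$ whenever this is possible. Both principles then follow from the divergence of the harmonic series. The proof needs no preorder, no approximate minimizers, and no property of the scalarization function beyond its definition. It also repairs a step in the original proof of the second principle, whose hypotheses do not imply the transitivity used there.}

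\section{Introduction}\label{intro}

In many problems of vector optimization, the directions that count as improvements depend on the current outcome. Yu \cite{yu} modeled such preferences by {\em domination structures}. These give rise to two notions of optimality, {\em efficiency} and {\em nondomination}, and for each of them one would like a counterpart of the Ekeland variational principle \cite{eke}. Bao, Mordukhovich, Soubeyran and Tammer \cite[Theorems~4.7 and 4.14]{bmst} obtained such counterparts for mappings from a quasimetric space into an arbitrary real linear space, and applied them to variational traps in behavioral sciences.

This paper derives both theorems from one lemma with a one-paragraph proof. To apply the lemma we only have to bound the length of a sequence of admissible moves, which is done by a telescoping sum. No result from the literature is used. We obtain all the conclusions of the two theorems, including those that hold without a Hausdorff assumption, and we omit their closedness hypothesis. The parameter $\ve$ is positive throughout. The statements in \cite{bmst} also allow $\ve=0$, but they are false for that value (Example~\ref{ex:zero}). All references to \cite{bmst} are to the arXiv text of February 2021.

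Section~\ref{concepts} fixes the {\em solution concepts} and the notation. Section~\ref{overview} reviews the {\em known proofs} and identifies the steps that we remove. Section~\ref{main} contains the {\em new proof}, and Section~\ref{traps} interprets it in terms of {\em variational traps}.

\section{Solution Concepts and Picard Sequences in Quasimetric Spaces}\label{concepts}

Let $Y$ be a real linear space. As in \cite[Section~2]{bmst}, a {\em domination structure} is a mapping $\D:Y\tto Y$ with $0\in\D(y)$ for all $y\in Y$. For $k\in Y$ we write $\cone(k):=\{tk\mid t\ge0\}$.

\begin{Definition}[\bf quasimetric spaces]
A {\sc quasimetric} on a set $X$ is a function $q:X\times X\to[0,\infty)$ with $q(x,x)=0$ and $q(x,w)\le q(x,u)+q(u,w)$ for all $x,u,w\in X$. A point $x$ is a {\sc forward limit} of $\{x_n\}$ if $q(x_n,x)\to0$. The space $(X,q)$ is {\sc forward-Hausdorff} if no sequence has two distinct forward limits.
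\end{Definition}

Our {\em standing data} are a quasimetric space $(X,q)$, a mapping $f:X\to Y$, a domination structure $\D$ on $Y$, a direction $k\in Y\setminus\{0\}$, a point $x_0\in X$, and a number $\ve>0$. We put $\Theta:=\D(f(x_0))$ and
\begin{equation}\label{psi}
\psi(x):=\inf\big\{t\in\R\;\big|\;f(x_0)-f(x)+tk\in\Theta\big\},\qquad\inf\emptyset:=+\infty.
\end{equation}
This is the Gerstewitz scalarization $\varphi_{\Theta,k}(f(x)-f(x_0))$ of \cite{bmst}. The {\em balance} of a move from $x$ to $u$ is
\[
B(x,u):=f(x)-f(u)-\sqrt{\ve}\,q(x,u)k.
\]
Note that $B(x,x)=0$.

\begin{Definition}[\bf approximate solutions]\label{def:sol}
The point $x_0$ is an {\sc $\ve k$-efficient solution} of $f$ with respect to $\D$ if
\[
f(x_0)-f(x)-\ve k\notin\D(f(x_0))\setminus\{0\}\quad\mbox{for all }x\in X,
\]
and an {\sc $\ve k$-nondominated solution} if
\[
f(x_0)-f(x)-\ve k\notin\D(f(x))\setminus\{0\}\quad\mbox{for all }x\in X.
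\]
Deleting the term $\ve k$ gives the {\sc $\D$-efficient} and {\sc $\D$-nondominated} solutions, respectively.
\end{Definition}

\begin{Definition}[\bf Picard sequences]
A {\rm(}generalized\/{\rm)} {\sc Picard sequence} of $W:X\tto X$ is a sequence $\{x_n\}_{n\ge0}$ with $x_{n+1}\in W(x_n)$ for all $n$. Its {\sc length} is $\sum_{n\ge0}q(x_n,x_{n+1})$. A {\sc common successor} of the sequence is a point of $\bigcap_{n\ge0}W(x_n)$.
\end{Definition}

All Picard sequences below start at the given point $x_0$.

\section{Overview of Known Proofs}\label{overview}

In both principles, $W(x)$ is the set of points to which one may move from $x$. The task is to find $x_*\in W(x_0)$ from which no move of positive length is allowed. By hypothesis, $\psi$ is bounded from below on $W(x_0)$, and Picard sequences of finite length have common successors. The earlier arguments for statements of this kind that are closest to ours form two families.

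The first family uses {\em approximate minimizers}. It includes the ordering principle of Br\'ezis and Browder \cite{bb}, the pre-order principle of Qiu \cite[Theorem~2.1]{qiu}, the quasimetric principles of Cobza\c{s} \cite{cob}, and the proofs in \cite{bmst}. The shortest earlier route that we know is to run the argument of \cite{bb,qiu} in the present setting. It takes five steps.
\begin{itemize}
\item[\bf(1)] Show that $W$ is {\em transitive}, that is, $W(u)\subseteq W(x)$ for $u\in W(x)$.
\item[\bf(2)] Show that $\psi$ is finite on $W(x_0)$ and that $\varphi_{\Theta,k}$ is monotone and translation invariant. Deduce that $\psi(u)+\sqrt\ve\,q(x,u)\le\psi(x)$ for $x\in W(x_0)$ and $u\in W(x)$.
\item[\bf(3)] Show by summation that Picard sequences have finite length.
\item[\bf(4)] Choose $x_{n+1}\in W(x_n)$ with $\psi(x_{n+1})\le\inf_{W(x_n)}\psi+2^{-n}$, and take a common successor $x_*$.
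\item[\bf(5)] For $v\in W(x_*)$, combine (1), (2) and (4) to get
\[
\sqrt\ve\,q(x_*,v)\le\psi(x_*)-\psi(v)\le\psi(x_{n+1})-\inf_{W(x_n)}\psi\le2^{-n}.
\]
\end{itemize}

The second family uses {\em nearly longest moves}. It is associated with the theorem of Dancs, Heged\H{u}s and Medvegyev \cite{dhm} and its quasimetric form due to Bao and Th\'era \cite[Theorem~4.5]{bt}. Here $q(x_n,x_{n+1})$ is chosen close to the supremum of $q(x_n,\cdot)$ over $W(x_n)$, and one concludes from transitivity and uniqueness of limits. The ``long orbit or empty value'' principle of Ivanov and Zlateva belongs to this family too; see \cite[Lemma~2.4 and Theorem~3.2]{ikz}. It dispenses with transitivity and the triangle inequality, but requires a topology and continuity properties of the mapping and the distance.

Our proof keeps step (3), drops (1) and (2), and replaces (4) and (5) by Lemma~\ref{lem}. It shares with \cite{ikz} the strategy of producing a sequence of infinite length if the conclusion fails. For transitive $W$, the statement of the lemma is essentially contained in the metric versions of the Br\'ezis--Browder principle due to Turinici \cite{tur84,tur10} and to Kang and Park \cite{kp}. The idea of examining pairs of points beyond the current one also comes from that line of work. What we add is a selection rule with the nonsummable thresholds $1/n$, which makes the order, the topology and the extremal values unnecessary. We know of no earlier use of this rule for such principles.

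\section{Variational Principles via the Harmonic Series}\label{main}

The following lemma does not use the quasimetric axioms.

\begin{Lemma}[\bf harmonic rule]\label{lem}
Let $X$ be a set, let $q:X\times X\to[0,\infty)$ be any function, and let $W:X\tto X$ satisfy $x\in W(x)$ for all $x$. Suppose that every Picard sequence starting at $x_0$ has finite length and a common successor. Then there is $x_*\in W(x_0)$ such that $q(x_*,v)=0$ for all $v\in W(x_*)$.
\end{Lemma}

\begin{Proof}
In round $n=1,2,\ldots$ choose $x_{2n-1}\in W(x_{2n-2})$ and $x_{2n}\in W(x_{2n-1})$ with
\begin{equation}\label{rule}
q(x_{2n-1},x_{2n})\ge1/n
\end{equation}
if such a pair exists. Otherwise put $x_{2n}=x_{2n-1}=x_{2n-2}$. Let $x_*$ be a common successor of this Picard sequence, and let $v\in W(x_*)$. Since $x_*\in W(x_{2n-2})$ for all $n\ge1$, the pair $(x_*,v)$ was a candidate in every round. If $q(x_*,v)>0$, then \eqref{rule} therefore holds for all $n\ge1/q(x_*,v)$. As $\sum1/n=\infty$, the sequence then has infinite length, a contradiction.
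\end{Proof}

We first apply the lemma to efficient solutions and obtain \cite[Theorem~4.7]{bmst}.

\begin{Theorem}[\bf principle for efficient solutions]\label{thm:E}
For the standing data, let
\[
W(x):=\big\{u\in X\;\big|\;B(x,u)\in\Theta\big\},
\]
and assume the following.
\begin{itemize}
\item[\bf(E1)] {\sc(boundedness)} There is $\tau\in\R$ with $\psi\ge\tau$ on $W(x_0)$.
\item[\bf(E2)] {\sc(limiting monotonicity)} Every nonconstant Picard sequence of $W$ of finite length has a common successor.
\item[\bf(E3)] {\sc(scalarization)} $\Theta+\Theta\subseteq\Theta$, \ $\Theta+\cone(k)\subseteq\Theta$, and $\Theta\cap(-\cone(k))=\{0\}$.
\end{itemize}
Then there is a point $x_*$ with
\begin{equation}\label{trap}
x_*\in W(x_0)\quad\mbox{and}\quad W(x_*)\subseteq\big\{u\in X\;\big|\;q(x_*,u)=0\big\}.
\end{equation}
If $(X,q)$ is forward-Hausdorff, then \eqref{trap} is equivalent to the pair of assertions
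\begin{itemize}
\item[\bf(i)] $f(x_0)-f(x_*)-\sqrt\ve\,q(x_0,x_*)k\in\Theta$,
\item[\bf(ii)] $f(x_*)-f(x)-\sqrt\ve\,q(x_*,x)k\notin\Theta$ for all $x\ne x_*$.
\end{itemize}
If moreover $\D(f(x_*))\subseteq\Theta$, then {\rm(ii)} holds with $\D(f(x_*))$ in place of $\Theta$, and $x_*$ is a $\D$-efficient solution of $f_{x_*}:=f+\sqrt\ve\,q(x_*,\cdot)k$. Finally, if $x_0$ is an $\ve k$-efficient solution of $f$, then
\begin{itemize}
\item[\bf(iii)] $q(x_0,x_*)\le\sqrt\ve$.
\end{itemize}
\end{Theorem}

\begin{Proof}
{\bf Claim~1:} {\em There is $x_*$ satisfying \eqref{trap}.} We have $x\in W(x)$ because $0\in\Theta$. Let $\{x_n\}$ be a Picard sequence, and put $L_n:=\sum_{i<n}q(x_i,x_{i+1})$. Adding the balances of its first $n$ moves gives
\begin{equation}\label{sum}
f(x_0)-f(x_n)-\sqrt\ve\,L_nk\in\Theta.
\end{equation}
Since $L_n\ge q(x_0,x_n)$ and $\Theta+\cone(k)\subseteq\Theta$, it follows that $x_n\in W(x_0)$. Now (E1), \eqref{sum} and the definition \eqref{psi} give $\tau\le\psi(x_n)\le-\sqrt\ve\,L_n$. Hence the sequence has finite length. It has a common successor by (E2), unless it is constant, in which case $x_0$ is one. Lemma~\ref{lem} yields \eqref{trap}.

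\smallskip\noindent
{\bf Claim~2:} {\em The remaining assertions hold for this $x_*$.} If $q(x_*,u)=0$, then both $x_*$ and $u$ are forward limits of the constant sequence $x_*,x_*,\ldots$. In a forward-Hausdorff space, \eqref{trap} therefore says that $x_*\in W(x_0)$ and $W(x_*)\subseteq\{x_*\}$. These are (i) and (ii). Assertion (ii) remains true for any subset of $\Theta$. This gives the statement on $\D$-efficiency, since $f_{x_*}(x_*)=f(x_*)$ and $f_{x_*}(x_*)-f_{x_*}(x)=B(x_*,x)$.

If (iii) fails, then $t:=\sqrt\ve\,q(x_0,x_*)-\ve$ is positive. The vector
\begin{equation}\label{loc}
f(x_0)-f(x_*)-\ve k=B(x_0,x_*)+tk
\end{equation}
lies in $\Theta+\cone(k)\subseteq\Theta$. It is nonzero because $B(x_0,x_*)\in\Theta$ while $-tk\notin\Theta$. Thus $x_0$ is not $\ve k$-efficient.
\end{Proof}

The same lemma gives the principle for nondominated solutions, \cite[Theorem~4.14]{bmst}.

\begin{Theorem}[\bf principle for nondominated solutions]\label{thm:N}
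For the standing data, let
\[
W(x):=\big\{u\in X\;\big|\;B(x,u)\in\D(f(u))\big\},
\]
and assume the following.
\begin{itemize}
\item[\bf(F1)] {\sc(boundedness)} There is $\tau\in\R$ with $\psi\ge\tau$ on $W(x_0)$.
\item[\bf(F2)] {\sc(limiting monotonicity)} Every Picard sequence of $W$ of finite length has a common successor.
\item[\bf(F3)] {\sc(scalarization)}
\begin{itemize}
\item[\bf(F3-a)] $\Theta$ satisfies {\rm(E3)}.
\item[\bf(F3-b)] $\D(f(x))+\cone(k)\subseteq\D(f(x))$ for all $x\in W(x_0)$.
\item[\bf(F3-c)] $\D(f(w))+\D(f(u))\subseteq\D(f(w))$ whenever $f(u)-f(w)\in\D(f(w))$.
\item[\bf(F3-d)] $\D(f(x))\subseteq\Theta$ for all $x\in W(x_0)$.
\end{itemize}
\end{itemize}
Then there is a point $x_*$ satisfying \eqref{trap} for this $W$. If $(X,q)$ is forward-Hausdorff, then \eqref{trap} is equivalent to the pair of assertions
\begin{itemize}
\item[\bf(i)] $f(x_0)-f(x_*)-\sqrt\ve\,q(x_0,x_*)k\in\D(f(x_*))$,
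\item[\bf(ii)] $f(x_*)-f(x)-\sqrt\ve\,q(x_*,x)k\notin\D(f(x))$ for all $x\ne x_*$.
\end{itemize}
Finally, if $x_0$ is an $\ve k$-nondominated solution of $f$, then
\begin{itemize}
\item[\bf(iii)] $q(x_0,x_*)\le\sqrt\ve$.
\end{itemize}
\end{Theorem}

\begin{Proof}
{\bf Claim~1:} {\em There is $x_*$ satisfying \eqref{trap}.} We have $x\in W(x)$ because $0\in\D(f(x))$. Take a Picard sequence, fix $n$, and define $L_n$ as before. The stopped sequence $x_0,\ldots,x_n,x_n,\ldots$ is a Picard sequence of finite length, so (F2) provides $z\in W(x_0)\cap\cdots\cap W(x_n)$. In particular, (F3-b) and (F3-d) apply at $z$. For $i\le n$, condition (F3-b) turns $B(x_i,z)\in\D(f(z))$ into $f(x_i)-f(z)\in\D(f(z))$. Then $0\in\D(f(z))$, (F3-c) and (F3-d) give
\[
\D(f(x_i))\subseteq\D(f(z))+\D(f(x_i))\subseteq\D(f(z))\subseteq\Theta.
\]
Thus every move along $x_0,\ldots,x_n,z$ has its balance in $\Theta$. Adding these balances as in \eqref{sum} and using (F1) at $z$, we get
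\[
\tau\le\psi(z)\le-\sqrt\ve\,\big(L_n+q(x_n,z)\big)\le-\sqrt\ve\,L_n.
\]
So every Picard sequence has finite length and, by (F2), a common successor. Lemma~\ref{lem} yields \eqref{trap}.

\smallskip\noindent
{\bf Claim~2:} {\em The remaining assertions hold for this $x_*$.} In a forward-Hausdorff space, \eqref{trap} again says that $x_*\in W(x_0)$ and $W(x_*)\subseteq\{x_*\}$, which are (i) and (ii). If (iii) fails, then the vector \eqref{loc} lies in $\D(f(x_*))$ by (F3-b). It is nonzero because $B(x_0,x_*)\in\Theta$ by (F3-d), while $-tk\notin\Theta$. Thus $x_0$ is not $\ve k$-nondominated.
\end{Proof}

\begin{Comment}{\rm
{\bf(a)} In \cite{bmst}, conditions (E3) and (F3-a) also require $\Theta$ to be $k$-vectorially closed. This was not needed. The condition displayed there for Theorem~\ref{thm:N}(iii) has $\D(f(x))$ in place of $\D(f(x))\setminus\{0\}$. It implies the condition of Definition~\ref{def:sol}, so it is covered as well.

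{\bf(b)} The proof of Theorem~\ref{thm:N} never uses the triangle inequality. The proof of Theorem~\ref{thm:E} uses it once, to place $x_n$ in $W(x_0)$. Even this can be avoided, since Claim~1 of that proof is the special case of Theorem~\ref{thm:N} in which the domination structure is constantly $\Theta$. Both theorems therefore hold for every nonnegative function $q$ that vanishes on the diagonal.

{\bf(c)} For a quasimetric $q$, nothing changes if ``nonconstant'' in (E2) is given a stricter meaning, even ``with pairwise distinct terms''. Indeed, adding two balances shows that the mapping $W$ of Theorem~\ref{thm:E} is transitive. Consider a Picard sequence of finite length. A point that occurs in it infinitely often is a common successor. If there is no such point, the sequence has a subsequence with distinct terms that starts at $x_0$. This is again a Picard sequence of finite length, and its common successors serve for the whole sequence.}
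\end{Comment}

Our first example explains the restriction on $\ve$.

\begin{Example}[\bf failure at $\ve=0$]\label{ex:zero}{\rm
Let $X=\{0,1\}$ with the discrete metric, and take $Y=\R$, $f\equiv0$, $\D\equiv\R_+$, $k=1$ and $\ve=0$. In both theorems $W(x)=X$ for all $x$ and $\psi\equiv0$. All the other hypotheses hold, including closedness, but no point satisfies \eqref{trap}.}
\end{Example}

The second shows that step (1) of Section~\ref{overview} is not available under the hypotheses of Theorem~\ref{thm:N}.

\begin{Example}[\bf failure of transitivity]\label{ex:trans}{\rm
Let $X=\{0,1,2,3\}$ with the discrete metric, and take $Y=\R$, $f(x)=x$, $k=\ve=1$ and $x_0=3$. Put $\D(1):=\{0\}$ and $\D(y):=\R_+$ for $y\ne1$. Since $B(x,u)=x-u-1$ for $u\ne x$, we have
\[
W(3)=\{0,2,3\},\quad W(2)=\{0,1,2\},\quad W(1)=\{0,1\},\quad W(0)=\{0\}.
\]
Here $\Theta=\R_+$ is closed and $\psi(x)=x-3$, so (F1) and (F3-a) hold. Condition (F2) holds because $0$ lies in every $W(x)$. Conditions (F3-b) and (F3-d) hold because $\D(f(x))=\R_+$ on $W(3)$. Condition (F3-c) is clear for $w\ne1$, and for $w=1$ its premise forces $u=1$. Nevertheless, $2\in W(3)$ and $W(2)\not\subseteq W(3)$.

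Hence Claim~1 in the proof of \cite[Theorem~4.14]{bmst} fails under the stated hypotheses. Its verification applies (F3-b) at a point not yet known to lie in $W(x_0)$. That claim becomes correct if (F3-b) is imposed on all of $X$. The proof above shows that the theorem itself needs no such strengthening.}
\end{Example}

\section{Variational Traps in Behavioral Sciences}\label{traps}

In the language of \cite[Section~5]{bmst}, the points of $W(x)$ are those to which it is {\em worthwhile} to move from $x$. A point $x_*\in W(x_0)$ with $W(x_*)=\{x_*\}$ is a {\em variational trap}. It is called {\em ex ante} for the mapping of Theorem~\ref{thm:E} and {\em ex post} for that of Theorem~\ref{thm:N}. In a forward-Hausdorff space, the two theorems provide traps of the two kinds.

The procedure in \cite{bmst} asks the agent to minimize a scalarized payoff at each stage, with increasing accuracy. Under rule \eqref{rule} the agent never ranks the worthwhile moves. In period $n$ the agent accepts any plan of two worthwhile moves whose second move has length at least $1/n$, and stays if there is no such plan. The proof of Lemma~\ref{lem} shows that, under the same assumptions, every common successor of every sequence produced in this way is a variational trap.

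\end{document}
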